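# Conditioning and the largest covariance eigenvalue on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reveal $t\ge2$ uniformly random leaves of an information flow tree (a symmetric two-state Markov model) with $n$ leaves. The average covariance of the remaining leaves is known to be $O(1/t)$ in expectation, but this bounds the largest eigenvalue of their covariance matrix only by $O(n/\sqrt t)$. We prove that the eigenvalue is $O(n\log t/t)$ for every such tree, both in expectation and with probability at least $1-1/t$. This is optimal for $t\le n/2$. In particular, the average covariance is small on every large set of leaves, even one chosen after the outcomes are seen. Symmetry cannot be dropped: there are ferromagnetic two-state trees with asymmetric channels whose expected largest eigenvalue is $n^{\Omega(1)}$ for all $t\le n/2$.

## 1 Introduction

Suppose $X_1,\dots,X_n$ are $\{\pm1\}$-valued random variables, and we reveal those indexed by a uniformly random set $J\subseteq[n]$ of size $t$. The pairwise dependence that remains is recorded in the random matrix

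$$C_{uv}=\operatorname{Cov}[X_u,X_v\mid J,X_J],\qquad u,v\in[n].$$

Write $\mathrm{avgCov}_{|t}$ for the expected average of $|C_{uv}|$ over distinct $u,v\notin J$. The basic fact behind correlation rounding [BRS11, GS11, RT12] is that some $t\le T$ has $\mathrm{avgCov}_{|t}=O(1/\sqrt T)$.

Allen, O'Donnell and Zhou conjectured that this can be improved to $O(1/T)$, and Allen and O'Donnell [AO15] proved it for the leaves of information flow caterpillars. The general conjecture is false [JKR19]. However, Smirnov recently proved it for totally positive ($\mathrm{MTP}_2$) distributions, meaning those with $P(x\wedge y)P(x\vee y)\ge P(x)P(y)$.

**Theorem 1.1 ([Smi26]).** *If the distribution is $\mathrm{MTP}_2$ after negating some coordinates, then $\mathrm{avgCov}_{|t}\le1/(t+1)$ for all $t\le n-2$.*

A small average can hide a great deal of dependence. A set of $n/\sqrt t$ variables that remain identical and unbiased contributes only about $1/t$ to it. We therefore ask about the largest eigenvalue $\|C\|$, which detects such a set wherever the conditioning happens to leave it.

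**Question.** *In the models of [AO15], does $\|C\|/n$ decay like $1/t$, or only like $1/\sqrt t$?*

Theorem 1.1 and the Frobenius norm give $\mathbf E\|C\|\le1+n/\sqrt{t+1}$. The argument of [RT12] already gives this order for arbitrary distributions, if one may choose how many variables to reveal, up to $t$. So the quadratic gap that motivated [AO15] reappears for eigenvalues.

### 1.1 Information flow trees

**Definition 1.2.** An *information flow tree* is a finite tree $\mathcal T$ with a number $\rho(e)\in[-1,1]$ on each edge. It generates $\{\pm1\}$-valued variables $X_v$ on its vertices. The value at an arbitrary root is uniform. Independently of that value and of one another, the products $X_uX_v$ along the edges $e=(u,v)$ have means $\rho(e)$. We identify the leaves with $[n]$. Internal vertices are never revealed.

Our main theorem answers the question, with no assumption on the shape of the tree or on its correlations.

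**Theorem A.** *There is a universal constant $K$ such that the following holds for every information flow tree, every $2\le t\le n$, and every $L\ge\ln t$. Let $D$ be the diagonal matrix with $D_{uu}=\max(C_{uu},e^{-L})$. With probability at least $1-e^{-L}$ over $J$ and $X_J$,*

$$C\preceq KL\,\frac nt\,D$$

*in the positive semidefinite order, and hence $\|C\|\le KLn/t$. In particular, $\mathbf E\|C\|\le(K\ln t+1)\,n/t$.*

The logarithm is absent from Theorem 1.1, but here a coupon-collector example forces it.

**Proposition 1.3.** *Whenever $2\le t\le n/2$, some information flow tree with $n$ leaves has $\mathbf E\|C\|\ge n\ln t/(32t)$.*

*Proof.* Let $s=\lfloor n\ln t/(8t)\rfloor$. If $s=0$, take independent leaves, so that $\|C\|=1$. Otherwise, use edge correlations $0$ and $1$ to form $k=\lfloor n/s\rfloor\ge2\sqrt t$ independent blocks of $s$ identical leaves. Make any leftover leaves independent.

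A given block misses $J$ with probability

$$q=\prod_{i=0}^{t-1}\Big(1-\frac s{n-i}\Big)\ge e^{-4st/n}\ge t^{-1/2}.$$

The same product with $2s$ in place of $s$ shows that two given blocks both miss $J$ with probability at most $q^2$. By Chebyshev's inequality, some block misses $J$ with probability at least $1-1/(kq)\ge1/2$. On that event $\|C\|\ge s$. ∎

Theorem A has two consequences that are uniform over what is being measured.

**Corollary B.** *Every information flow tree satisfies the following for $2\le t\le n/2$.*

1. *With probability at least $1-1/t$, all nonempty $A,B\subseteq[n]$ simultaneously satisfy*
$$\operatorname*{avg}_{u\in A,\,v\in B}|C_{uv}|\le\frac{n}{\sqrt{|A||B|}}\cdot\frac{K\ln t}{t}.$$
2. *Let $f$ be any $[-1,1]$-valued function of the vertex variables, and let $\varepsilon_t=\mathbf E\operatorname{Var}[f\mid J,X_J]$ with $|J|=t$. Then for every $L\ge\ln t$,*
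$$\varepsilon_t-\varepsilon_{t+1}\le\frac{2KL}{t}\,\varepsilon_t+2e^{-L}.$$

Part 2 says that no bounded statistic is learned abruptly. As long as at most half the leaves are revealed, lowering its mean squared error by a constant takes $\Omega(t/\log t)$ further leaves.

One might expect Theorem A, like Theorem 1.1, to follow from total positivity. It does not, even on trees. A *biased tree* is a two-state Markov model on a rooted tree with arbitrary $2\times2$ transition matrices and $\{\pm1\}$-valued leaves. It is *ferromagnetic* if these matrices have nonnegative determinants. Its leaves are then $\mathrm{MTP}_2$, since that property passes to marginals [KR80].

**Theorem C.** *For infinitely many $n$ there is a ferromagnetic biased tree with $n$ leaves such that $\mathbf E\|C\|\ge n^{1/250}$ for every $0\le t\le n/2$.*

For comparison, Theorem A gives $O(\log n)$ at $t=n/2$. We have not optimized the exponent.

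### 1.2 Motivation and previous work

Largest eigenvalues of conditional covariance matrices are central to spectral independence [ALO20] and to localization schemes [CE22]. A bound for *all* outcomes is impossible here. In a star with constant edge correlation, a tied sample leaves an eigenvalue of order $n-t$.

For random outcomes, general arguments control weights that are fixed in advance. Examples are the bound on the expected covariance matrix under Gaussian observations in [EM22] and the weighted inequality of [Smi26]. The difficulty in Theorem A is that the top eigenvector depends on the outcome. Theorem C shows that this dependence can cost a polynomial factor.

Our starting point is the conditional covariance formula of [AO15, Section 3]. Nam, Sly and Zhang [NSZ22] used a formula of the same kind, with Gaussian observations, to construct the Ising model on a $d$-regular tree as a factor of i.i.d. when $d$ is large and $\rho\sqrt{d-1}$ is small. A recent preprint [OAI26] extends that conclusion to $\rho\sqrt{d-1}\le1$. Those results concern homogeneous trees on which the root cannot be reconstructed.

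We also borrow from the theory of reconstruction. Lemma 4.1 is in the spirit of the stringy tree lemma of Evans, Kenyon, Peres and Schulman [EKPS00], later strengthened by Yu and Polyanskiy [YP22]. Inequality (7) is a form of the conductance bound of [EKPS00]. The Bhattacharyya weight of Section 5 is standard, and was used on trees in [ACGP21]. That asymmetric channels can behave differently goes back to Mossel [Mos01]. The variance recursion in Section 7 is of a type familiar from hierarchical pinning models [DHV92].

The new ingredients are an entrywise comparison between the covariance matrix and its square (Lemma 3.1) and an exponential moment bound that is uniform over trees (Theorem 3.3).

### 1.3 Organization of this paper

Section 2 sets up a recursion on subtrees. Section 3 reduces the eigenvalue problem to a moment bound for that recursion, which is proved in Sections 4 and 5. Section 6 deduces Theorem A and Corollary B. Section 7 proves Theorem C and is independent of the rest.

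## 2 Reductions and pieces

In proving Theorem A we may assume $t<n$, and we make three reductions.

- We assume that no vertex has degree $2$. The two edges at such a vertex can be replaced by one, multiplying their correlations.
- We assume $\rho\ge0$. This can be arranged by negating suitable vertex variables, which conjugates $C$ by a diagonal sign matrix.
- We assume $0<\rho<1$. Each outcome $(J,X_J)$ has a probability continuous in $\rho$, and its matrices $C,D$ are continuous wherever that probability is positive. The failure probability in Theorem A is therefore lower semicontinuous, so an upper bound on it passes to limits.

It is convenient to put each leaf in $J$ *independently* with probability $p=t/n$. We return to $|J|=t$ in Section 6.

**Definition 2.1.** A *piece* is a rooted subtree of one of two kinds: a single leaf, or an internal root $x$ together with one or more components of $\mathcal T-x$. Its *observation* $O$ records which of its leaves are revealed, and their values. We write

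$$\lambda^\pm(O)=\Pr[O\mid X_{\rm root}=\pm1],\qquad m=\mathbf E[X_{\rm root}\mid O],\qquad z=\sqrt{1-m^2},\qquad\alpha=\mathbf E[m^2].$$

If the root is internal, then $|m|<1$. Since the root variable is uniform,

$$\lambda^\pm(O)=\Pr[O](1\pm m),\qquad\sqrt{\lambda^+(O)\lambda^-(O)}=\Pr[O]\,z.\tag{1}$$

Every piece is built by the three operations below. Along with them we define a function $G=G(O)\ge0$. It counts the unrevealed leaves, discounted according to how weakly they are tied to the root.

**Leaf.** If the leaf is revealed, then $m=\pm1$ and $G=0$. Otherwise $m=0$ and $G=1$.

**Extension.** Join the root to a new root by an edge of correlation $\rho$. The observation is unchanged, and

$$m'=\rho m,\qquad G'=\theta G,\qquad\text{where }\ \theta=\frac{\rho^2(1-m^2)}{1-\rho^2m^2}.\tag{2}$$

**Merge.** Take the union of two pieces that share only their internal root. Then

$$m=\frac{m_1+m_2}{1+m_1m_2},\qquad z=\frac{z_1z_2}{1+m_1m_2},\qquad G=G_1+G_2.\tag{3}$$

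The two observations in a merge are independent given the root variable. Hence (1) gives

$$\mathbf E[\,\cdot\,]=\mathbf E_\otimes[(1+m_1m_2)\,\cdot\,],\tag{4}$$

where $\mathbf E_\otimes$ draws $O_1$ and $O_2$ independently from their marginal laws.

Finally, negating all revealed values in a piece preserves $\Pr[O]$ and $G$, and negates $m$. We refer to this as *symmetry*.

## 3 The square of the covariance matrix

Fix distinct leaves $u,v$, and let $x_1,\dots,x_k$ be the internal vertices of the path joining them. Deleting the edges of this path leaves a piece $S_i$ rooted at each $x_i$. Define

$$\Gamma_{uv}=\sum_{i=1}^kG(S_i).$$

Let $R=D^{-1/2}CD^{-1/2}$. This matrix is positive semidefinite with diagonal at most $1$, and Theorem A is a bound on $\|R\|$.

**Lemma 3.1.** *For every outcome, $R$ has nonnegative entries, and $(R^2)_{uv}\le(2+\Gamma_{uv})R_{uv}$ for all $u\ne v$.*

*Proof.* Given the outcome, the vertex variables still form a Markov field on $\mathcal T$, and every unrevealed vertex has positive variance. Let $r(x,y)$ be the conditional correlation coefficient of two unrevealed vertices. Every function of a binary variable is affine, so the Markov property implies that $r$ is multiplicative along paths.

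Consider an edge $(x,y)$ of correlation $\rho$ with unrevealed endpoints. Deleting it leaves pieces rooted at $x$ and $y$; call their conditional means $b$ and $m$. The conditional probability that $(X_x,X_y)=(\sigma,\tau)$ is proportional to $(1+b\sigma)(1+\rho\sigma\tau)(1+m\tau)$. The covariance and the two variances are therefore $(1+\rho bm)^{-2}$ times, respectively,

$$\rho(1-b^2)(1-m^2),\qquad(1-b^2)(1-\rho^2m^2),\qquad(1-m^2)(1-\rho^2b^2).$$

Thus $r(x,y)>0$, which proves nonnegativity, and

$$r(x,y)^2=\frac{\rho^2(1-m^2)}{1-\rho^2m^2}\cdot\frac{1-b^2}{1-\rho^2b^2}\le\theta.$$

Multiplying along paths and comparing with (2) and (3), we obtain

$$\sum_{w}r(x_i,w)^2\le G(S_i),\tag{5}$$

where $w$ ranges over the unrevealed leaves in $S_i$.

If $u$ or $v$ is revealed, both sides of the claimed inequality vanish. Otherwise, expand $(R^2)_{uv}=\sum_wR_{uw}R_{wv}$. The terms $w=u,v$ contribute at most $2R_{uv}$, and revealed leaves contribute nothing. For an unrevealed leaf $w$ in $S_i$, multiplicativity gives

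$$C_{uw}C_{wv}=C_{uv}\,C_{ww}\,r(x_i,w)^2.$$

As $C_{ww}\le D_{ww}$, it follows that $R_{uw}R_{wv}\le R_{uv}\,r(x_i,w)^2$. Now apply (5). ∎

If every $\Gamma_{uv}$ were $O(L/p)$, Lemma 3.1 would give $\|R\|=O(L/p)$. This fails already on a star, where $\Gamma_{uv}$ can have order $n$. We will show instead that $C_{uv}$ is typically negligible when $\Gamma_{uv}$ is large. The tool is that the *square root* of the covariance factorizes in expectation.

**Lemma 3.2.** *For distinct leaves $u,v$ and any $s\ge0$,*

$$\mathbf E\big[\sqrt{C_{uv}}\;e^{s\Gamma_{uv}}\big]\le\prod_{i=1}^k\mathbf E\big[z(S_i)\,e^{sG(S_i)}\big].$$

*Proof.* We may condition on $u,v\notin J$, since otherwise $C_{uv}=0$. The outcome is then the list $O=(O_1,\dots,O_k)$ of observations in the pieces. If $\rho_0,\dots,\rho_k$ are the correlations along the path, the formula of [AO15] reads

$$C_{uv}=\frac{\prod_{i=0}^k\rho_i\,\prod_{i=1}^k\lambda_i^+(O_i)\lambda_i^-(O_i)}{\Pr[O]^2}.\tag{6}$$

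To verify it, let $M(\sigma,\tau)=\Pr[X_u=\sigma,X_v=\tau,O]$, so that $C_{uv}=4\det M/\Pr[O]^2$. The matrix $2M$ is the alternating product of the edge transition matrices, whose determinants are the $\rho_i$, and the matrices $\operatorname{diag}(\lambda_i^+,\lambda_i^-)$.

Take the square root of (6), multiply by $\Pr[O]e^{s\Gamma_{uv}}$, and sum over $O$. The denominator cancels and the sum factorizes. The claim follows from (1) and $\rho_i\le1$. ∎

The next two sections bound the factors on the right.

**Theorem 3.3.** *Let $c=1/33^2$. Every piece satisfies $\mathbf E[z\,e^{cpG}]\le1$.*

## 4 A first moment inequality

We first compare the unrevealed leaves of a piece with the information $\alpha$ supplied by the revealed ones. We need only the case $b=0$ of the next lemma, but the induction requires all $b$.

**Lemma 4.1.** *For every piece and every $b\in(-1,1)$,*

$$p\,\mathbf E\Big[\frac{z^2G}{1+bm}\Big]\le\mathbf E\Big[\frac{m^2}{1+bm}\Big].$$

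*In particular, $p\,\mathbf E[z^2G]\le\alpha$.*

*Proof.* We use induction on the construction of the piece. For a leaf, the two sides are $p(1-p)$ and $p/(1-b^2)$.

For an extension, (2) gives $z'^2G'=\rho^2z^2G$ and $m'=\rho m$. The new inequality at $b$ is thus $\rho^2$ times the old one at $\rho b$.

For a merge, put $\Delta=1+m_1m_2+bm_1+bm_2$. It factors in two ways:

$$\Delta=(1+m_1m_2)(1+bm)=(1+bm_2)(1+b_2m_1),\qquad b_2=\frac{b+m_2}{1+bm_2}\in(-1,1).$$

By (3), (4) and the first factorization, the left and right sides of the claim are

$$p\,\mathbf E_\otimes\Big[\frac{z_1^2z_2^2(G_1+G_2)}{\Delta}\Big]\qquad\text{and}\qquad\mathbf E_\otimes\Big[\frac{(m_1+m_2)^2}{\Delta}\Big].$$

In the term containing $G_1$, fix $O_2$ and apply the induction hypothesis to the first piece with parameter $b_2$. Treat the term containing $G_2$ in the same way. This bounds the left side by

$$\mathbf E_\otimes\Big[\frac{m_1^2(1-m_2^2)+m_2^2(1-m_1^2)}{\Delta}\Big].$$

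The right side exceeds this bound by

$$\mathbf E_\otimes\Big[\frac{2m_1m_2(1+m_1m_2)}{\Delta}\Big]=\mathbf E_\otimes\Big[\frac{2m_1m_2}{1+bm}\Big]=\mathbf E_\otimes\Big[\frac{2m_1m_2}{1-b^2m^2}\Big].$$

The last step averages over negating both observations.

Now condition on nonzero values of $|m_1|$ and $|m_2|$. By symmetry, the two signs are independent and uniform under $\mathbf E_\otimes$. Since $m=\tanh(\operatorname{artanh}m_1+\operatorname{artanh}m_2)$, the value of $m^2$ is larger when the signs agree. Hence the last expectation is nonnegative. ∎

## 5 An exponential moment inequality

Replacing $G$ by an exponential creates a cross term at every merge. We pay for these terms with the quadratic part of the potential

$$\phi(x)=x+32x^2.$$

**Lemma 5.1.** *Suppose two pieces with $\alpha_1=x$ and $\alpha_2=y$ are merged. The resulting piece satisfies*

$$\phi(\alpha)\ge\phi(x)\sqrt{1-y}+\phi(y)\sqrt{1-x}+xy.$$

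*Proof.* By (3), (4) and symmetry,

$$1-\alpha=\mathbf E_\otimes\Big[\frac{(1-m_1^2)(1-m_2^2)}{1-m_1^2m_2^2}\Big].$$

The integrand is concave in $m_1^2$ and in $m_2^2$ separately. Two applications of Jensen's inequality give $1-\alpha\le(1-x)(1-y)/(1-xy)$, or equivalently

$$\alpha\ge x+\frac{y(1-x)^2}{1-xy}.\tag{7}$$

In particular $\alpha\ge x+y-2xy$. Using $\sqrt{1-y}\le1-y/2$, and likewise for $x$, we get

$$\alpha\ge x\sqrt{1-y}+y\sqrt{1-x}-xy.\tag{8}$$

We claim also that

$$\alpha^2\ge x^2\sqrt{1-y}+y^2\sqrt{1-x}+xy/16.\tag{9}$$

We may assume $x\ge y>0$. Put $s=y/x\in(0,1]$ and $u=1-x$. By (7), $\alpha^2\ge x^2+2xy\,u^2(1+xy)$. Combining this with $\sqrt{1-y}\le1-y/2$ and $\sqrt u\le u+\frac14$ yields

$$\frac{\alpha^2-x^2\sqrt{1-y}-y^2\sqrt{1-x}}{xy}\ \ge\ 2u^2+\frac{1-u}2+s\Big(2u^2(1-u)^2-u-\frac14\Big).$$

The right side is affine in $s$, so it suffices to check $s=0$ and $s=1$. At $s=0$ it is at least $15/32$. At $s=1$, apply $2w^2\ge w-\frac18$ with $w=u(1-u)$. This gives the lower bound $u^2-\frac u2+\frac18\ge\frac1{16}$, proving (9).

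Adding $32$ times (9) to (8) completes the proof. ∎

*Proof of Theorem 3.3.* Put $g=cpG$ and $\beta=\mathbf E[z(e^g-1)]$. We show by induction that

$$\beta\le c\,\phi(\alpha).\tag{10}$$

This suffices. Indeed, $\mathbf E[z]\le\sqrt{1-\alpha}$ and $\phi(\alpha)\le33\alpha$, so (10) gives $\mathbf E[ze^g]\le1-\alpha/2+\alpha/33\le1$.

*Leaf.* Here $\alpha=p$ and $\beta=(1-p)(e^{cp}-1)\le(1-p)cp/(1-cp)\le cp$.

*Merge.* By (3) and (4), $\beta=\mathbf E_\otimes[z_1z_2(e^{g_1+g_2}-1)]$. With $x=\alpha_1$ and $y=\alpha_2$, the induction hypothesis and Lemma 5.1 give

$$\beta=\beta_1\mathbf E[z_2]+\beta_2\mathbf E[z_1]+\beta_1\beta_2\le c\Big(\phi(x)\sqrt{1-y}+\phi(y)\sqrt{1-x}+33^2c\,xy\Big)\le c\,\phi(\alpha).$$

*Extension.* Put $\delta=1-\rho^2>0$ and

$$\kappa=\frac z{z'}=\frac{z}{\sqrt{z^2+\delta(1-z^2)}}\in[0,1],$$

so that $\theta=\rho^2\kappa^2$. For fixed $z>0$, this expression is convex in $\delta$, with value $1$ at $\delta=0$ and value $z$ at $\delta=1$. Hence $\kappa\le\rho^2+\delta z$, which also holds when $z=0$. Consequently

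$$z'\theta=\rho^2\kappa z\le\rho^4z+\rho^2\delta z^2,\qquad z'\theta^2=\rho^4\kappa^3z\le\rho^4z.$$

Since $0\le\theta\le1$, comparing power series gives $e^{\theta g}-1\le\theta g+\theta^2(e^g-1-g)$. Therefore

$$z'(e^{\theta g}-1)\le\rho^4z(e^g-1)+\rho^2\delta\,z^2g.$$

Take expectations. Lemma 4.1 says that $\mathbf E[z^2g]\le c\alpha$, so

$$\beta'\le c\rho^4(\alpha+32\alpha^2)+c\rho^2(1-\rho^2)\alpha=c\,\phi(\rho^2\alpha)=c\,\phi(\alpha').$$

This proves (10). ∎

## 6 Proof of Theorem A

Lemma 3.2 and Theorem 3.3 show that

$$\mathbf E\big[\sqrt{C_{uv}}\;e^{cp\Gamma_{uv}}\big]\le1\qquad\text{for all }u\ne v.\tag{11}$$

Set $\Gamma_0=5L/(cp)$. Let $H$ be the matrix with zero diagonal and off-diagonal entries

$$H_{uv}=R_{uv}\max(\Gamma_{uv}-\Gamma_0,\,0).$$

Write $\mu=\|R\|$. Since $R$ is symmetric with nonnegative entries, it has a nonnegative unit eigenvector $a$ for $\mu$. Since $R$ is positive semidefinite, $R^2\preceq\mu R$, and so $(R^2)_{uu}\le\mu$. Applying Lemma 3.1 to the off-diagonal entries gives

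$$\mu^2=a^\top R^2a\le\mu+(2+\Gamma_0)\,a^\top Ra+a^\top Ha\le(3+\Gamma_0)\mu+\|H\|_F.$$

Thus, for every outcome,

$$\mu\le3+\Gamma_0+\|H\|_F^{1/2}.\tag{12}$$

Next we bound $H$. We have $0\le R_{uv}\le\min(1,e^LC_{uv})$, so $R_{uv}^2\le\sqrt{R_{uv}}\le e^{L/2}\sqrt{C_{uv}}$. Also $\max(x,0)^2\le e^x$ for all real $x$. By (11),

$$\mathbf E\|H\|_F^2\le n^2(cp)^{-2}e^{L/2-cp\Gamma_0}=n^2(cp)^{-2}e^{-9L/2}.$$

Markov's inequality and $pn=t$ now give

$$\Pr\big[\|H\|_F^{1/2}>1/(cp)\big]\le c^2t^2e^{-9L/2}.\tag{13}$$

It remains to condition on $|J|=t$, which makes $J$ a uniformly random $t$-set and does not change the matrix $C$ attached to any outcome. The value $t$ is a mode of $|J|$, and $\Pr[|J|<2t]\ge\frac12$ by Markov's inequality. Hence $\Pr[|J|=t]\ge1/(4t)$. After conditioning, the event in (13) has probability at most $4c^2t^3e^{-9L/2}\le e^{-L}$, because $t\le e^L$.

Outside that event, (12) and $L\ge\ln2$ give

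$$\|R\|\le3+\frac{5L+1}{cp}\le\frac{7L}{c}\cdot\frac nt.$$

This is the matrix inequality of Theorem A with $K=7/c$. The bound on $\|C\|$ follows from $D\preceq I$. For the expectation, take $L=\ln t$ and use $\|C\|\le n$ on the exceptional event. ∎

*Proof of Corollary B.* By Section 2 and Lemma 3.1, the matrix $(|C_{uv}|)$ is conjugate to $C$ by a diagonal sign matrix. (When some $|\rho(e)|$ is $0$ or $1$, this follows by continuity.) It therefore has the same norm as $C$. Part 1 follows by taking $L=\ln t$ and testing against the indicator vectors of $A$ and $B$.

For part 2, fix the outcome $O=(J,X_J)$ and let $h_u=\operatorname{Cov}[f,X_u\mid O]$. As $X_u$ is binary, revealing it lowers the conditional variance of $f$ by $h_u^2/C_{uu}$ in expectation, where $0/0=0$. As $|f|\le1$, we have $|h_u|\le C_{uu}$. Considering separately the cases $C_{uu}\ge e^{-L}$ and $C_{uu}<e^{-L}$ gives

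$$h_u^2/C_{uu}\le h_u^2/D_{uu}+e^{-L}.$$

Put $a=D^{-1}h$ and $Q=\sum_uh_u^2/D_{uu}=a^\top Da$. On the event of Theorem A, Cauchy–Schwarz gives

$$Q^2=\operatorname{Cov}\Big[f,\sum_ua_uX_u\,\Big|\,O\Big]^2\le\operatorname{Var}[f\mid O]\cdot a^\top Ca\le\operatorname{Var}[f\mid O]\cdot KL\frac nt\,Q.$$

Averaging over the $n-t\ge n/2$ unrevealed leaves, the drop in variance is at most $(2KL/t)\operatorname{Var}[f\mid O]+e^{-L}$. On the exceptional event the drop is at most $1$. Taking expectations finishes the proof. ∎

## 7 Proof of Theorem C

We first build a biased tree with a large eigenvalue at one sampling rate, by placing a variance recursion at an unstable fixed point. We then combine such trees to cover all rates.

Let $a=7/10$ and $\chi=200/2401$. These numbers satisfy

$$a^2\chi=\tfrac2{49},\qquad(1+a^2\chi)^2=1+\chi,\qquad2a^2(1+a^2\chi)=1.02.\tag{14}$$

Fix $d\ge1$, and put $\ell=2^d$ and $N=\ell^2$. For $p\in[1/\ell,1/2]$, define $\gamma>0$ by $(1+\gamma^2p)^\ell=1+\chi$. Then $\gamma^2\le\gamma^2p\ell\le\chi<1$.

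The tree $\mathcal B_p$ starts from a complete binary tree of depth $d$ with states in $\{0,1\}$ and a uniform root. A child of a $0$ is $0$, and a child of a $1$ is $1$ with probability $a$. Attach $\ell$ leaves to each bottom vertex. Each leaf is $\{\pm1\}$-valued, with mean $0$ if its parent is $0$ and mean $\gamma$ if its parent is $1$. This is a ferromagnetic biased tree with $N$ leaves.

**Lemma 7.1.** *If each leaf of $\mathcal B_p$ is revealed independently with probability $p$, then $\mathbf E\|C\|\ge\chi\cdot1.02^d/18$.*

*Proof.* Let $y_u=X_u$ if $u$ is revealed, and $y_u=0$ otherwise. Write $\mathbf E_0$ for expectation given that the root is $0$. Under it, the $y_u$ are independent and symmetric, with second moment $p$.

For a vertex of the binary tree, let $\Lambda$ be the likelihood ratio of state $1$ to state $0$ for the observations below it, and put $F=1-a+a\Lambda$. At a bottom vertex, $\Lambda=\prod_u(1+\gamma y_u)$ over its leaves. At any higher vertex, $\Lambda$ is the product of the values of $F$ at its two children. By (14) and induction, every vertex has

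$$\mathbf E_0\Lambda=1,\qquad\mathbf E_0\Lambda^2=1+\chi,\qquad\mathbf E_0F^2=1+a^2\chi.$$

We also claim that $\tau:=\mathbf E_0(\Lambda-1)^3=\mathbf E_0\Lambda^3-1-3\chi$ is always at most $0.1$. At the bottom, $\mathbf E_0\Lambda^3=(1+3\gamma^2p)^\ell\le(1+\chi)^3$, so $\tau\le3\chi^2+\chi^3<0.1$. If the claim holds at one level, then at that level

$$\mathbf E_0F^3=1+\tfrac6{49}+a^3\tau\le1.16.\tag{15}$$

At the next level, $\tau\le1.16^2-1-3\chi<0.1$. So the claim and (15) hold everywhere.

From now on $\Lambda$ refers to the root. For a leaf $u$, define

$$W_u=\mathbf 1[y_u=0]\cdot\gamma\prod_{w}(1+\gamma y_w)\prod_{j=0}^{d-1}(aF_j).$$

Here $w$ ranges over the $\ell-1$ siblings of $u$, and $F_j$ belongs to the sibling of the height-$j$ ancestor of $u$, with bottom vertices at height $0$. If $u$ is unrevealed, then revealing $X_u=\sigma$ would change $\Lambda$ to $\Lambda+\sigma W_u$. Thus, given $y$, the mean of $X_u$ is $W_u/\Lambda$ when the root is $1$, and $0$ when the root is $0$.

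The root has conditional variance $\Lambda/(1+\Lambda)^2$. The law of total covariance therefore gives

$$C\succeq\frac{WW^\top}{\Lambda(1+\Lambda)^2}.$$

The law of $y$ has density $(1+\Lambda)/2$ with respect to its law under $\mathbf E_0$. Hence

$$\mathbf E\|C\|\ge\frac12\sum_u\mathbf E_0\Big[\frac{W_u^2}{\Lambda(1+\Lambda)}\Big]\ge\frac12\sum_u\mathbf E_0\Big[\frac{W_u^2}{(1+\Lambda)^2}\Big].\tag{16}$$

The factors of $W_u$ are independent under $\mathbf E_0$. By (14), and because convexity gives $\chi\le\ell\gamma^2p(1+\gamma^2p)^{\ell-1}$,

$$\sum_u\mathbf E_0W_u^2=(1-p)\,\ell\gamma^2(1+\gamma^2p)^{\ell-1}\cdot1.02^d\ge\frac{1-p}{p}\,\chi\cdot1.02^d\ge\chi\cdot1.02^d.\tag{17}$$

It remains to control the denominator in (16). Fix $u$, and let $\mathbf E_*$ be $\mathbf E_0$ reweighted by $W_u^2/\mathbf E_0W_u^2$. The factors remain independent under $\mathbf E_*$. Let $\Lambda_j$ belong to the height-$j$ ancestor of $u$. Then

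$$\mathbf E_*\Lambda_0=\Big(\frac{1+3\gamma^2p}{1+\gamma^2p}\Big)^{\ell-1}\le(1+\chi)^2\le2.$$

Moreover $\Lambda_{j+1}=(0.3+0.7\Lambda_j)F_j$, and $\mathbf E_*F_j=\mathbf E_0F_j^3/\mathbf E_0F_j^2\le1.16$ by (15). Since $1.7\cdot1.16<2$, induction gives $\mathbf E_*\Lambda\le2$. By Jensen's inequality, $\mathbf E_*(1+\Lambda)^{-2}\ge1/9$. Combining this with (16) and (17) proves the lemma. ∎

To prove Theorem C, take one copy of $\mathcal B_p$ for each multiple $p$ of $N^{-2}$ in $[1/\ell,1/2]$. Add a block of $\ell/2$ identical uniform leaves, and pad with independent leaves until there are $n=N^3=2^{6d}$ in all. Join these parts to a common root by channels that ignore their input. The parts are independent, so $C$ is block diagonal and $\|C\|$ is the largest norm of a block.

If $t/n<1/\ell$, then $J$ misses the block of identical leaves with probability at least $1/2$. Hence $\mathbf E\|C\|\ge\ell/4$.

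If $1/\ell\le t/n\le1/2$, choose a copy of $\mathcal B_p$ with $|p-t/n|\le N^{-2}$. Decide for its $N$ leaves, one at a time, whether they belong to $J$. Each conditional probability has the form $(t-k)/(n-i)$ with $0\le k\le i<N$. It is within $i/(n-i)\le2N^{-2}$ of $t/n$, and so within $3N^{-2}$ of $p$.

We can therefore couple these decisions with independent sampling at rate $p$ so that they differ with probability at most $3/N$. The block always has norm at most $N$, so Lemma 7.1 gives

$$\mathbf E\|C\|\ge\chi\cdot1.02^d/18-3.$$

Since $\frac16\log_21.02>\frac1{250}$, both lower bounds exceed $n^{1/250}$ for large $d$. ∎

## 8 Conclusions

For information flow trees and $2\le t\le n/2$, the worst case of $\mathbf E\|C\|$ is $\Theta(n\log t/t)$. We leave three questions open.

First, does Theorem A hold for ferromagnetic Ising models with zero external field on arbitrary graphs? Theorem C shows that a proof would need more than total positivity.

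Second, can the floor $e^{-L}$ in $D$ be removed? That would bound the full conditional correlation matrix, including leaves whose values are almost determined.

Third, how large can the eigenvalue be for biased trees? At $t=n/2$, Theorems C and 1.1 place the worst-case exponent between $1/250$ and $1/2$.
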